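\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rbd}{rbd}

\title{Maximum Volume Inscribed Ellipsoid:\\
A Short Proof of Exact Recovery via Hadamard's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a data matrix is a product of two factors, the second of which has
probability vectors as columns. Lin, Wu, Ma, Chi and Wang showed that, when these
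vectors are spread widely enough, the first factor can be read off from the points
where the convex hull of the data touches its maximum volume inscribed ellipsoid
(MVIE). Their proof rests on John's theorem. We give a short, self-contained proof
of their full theorem, including uniqueness of the ellipsoid and the complete list
of contact points. We append the center of a feasible ellipsoid to its shape matrix
as an extra column. Hadamard's inequality and the arithmetic--geometric mean
inequality then bound the volume, and the equality case fixes the center and the
shape together. The proof uses no form of John's theorem, no prior existence or
uniqueness result for the MVIE, and no eigenvalues.

\bigskip\noindent
{\bf Index Terms:} simplex-structured matrix factorization, exact recovery,
inscribed ellipsoid, Hadamard's inequality
\end{abstract}

\section{Introduction}

We observe a matrix $\bm X=\bm A\bm S$, know that every column of $\bm S$ is a
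probability vector, and wish to find $\bm A$. This task is
\emph{simplex-structured matrix factorization} (SSMF). It arises in hyperspectral
unmixing, where the columns of $\bm A$ are the spectra of materials, and in text
mining, where they are topics. Geometrically, one must reconstruct a simplex from
points that lie in it.

Lin, Wu, Ma, Chi and Wang \cite{mvie} approached SSMF through the maximum volume
inscribed ellipsoid (MVIE) of the convex hull of the data. Their main theorem says
that, under a condition on the spread of the data, this ellipsoid touches the
boundary of the hull exactly at the centroids of the facets of the unknown simplex.
To prove it they set up a dimensionality reduction, move between three equivalent
optimization problems, verify the hypotheses of John's theorem, and then rule out
further contact points by a separate argument.

The contribution of this paper is a simpler proof of the same theorem. It consists
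of two inequalities. The first, \eqref{eq:contact} below, comes from expanding a
square and gives feasibility and all the contact points. The second,
\eqref{eq:chain}, bounds one determinant and gives optimality and uniqueness.

Section~\ref{sec:model} sets out the model and the earlier arguments,
Section~\ref{sec:mvie} states the theorem, and Section~\ref{sec:proof} proves it.
Section~\ref{sec:conclusion} compares the proof with the earlier ones.

As for notation, $\bm a_i$ is the $i$th column of $\bm A$, and $v_i$ is the $i$th
entry of $\bm v$; $\bm e_i$ is the $i$th standard basis vector and $\one$ is the
vector of ones; $\|\cdot\|$ is the Euclidean norm and $\cB_n$ is its closed unit
ball in $\R^n$. We write $\conv$, $\aff$ and $\rbd$ for convex hull, affine hull and
relative boundary. AM--GM stands for the arithmetic--geometric mean inequality.

\section{Data Model and Related Work}\label{sec:model}

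\subsection{Model}

As in \cite{mvie}, the data points are $\bm x_i=\bm A\bm s_i$, $i=1,\ldots,L$, where
$\bm A\in\R^{M\times N}$ and
\begin{itemize}
\item[(A1)] each $\bm s_i$ belongs to
$\Delta=\{\bm v\in\R^N \mid \bm v\ge\zero,\ \one^T\bm v=1\}$;
\item[(A2)] the columns of $\bm A$ are linearly independent.
\end{itemize}
The further assumption in \cite{mvie} that $\bm S$ has rank $N$ will not be needed.
Put
\[
\cS=\conv\{\bm s_1,\ldots,\bm s_L\}\subseteq\Delta,\qquad
\cX=\conv\{\bm x_1,\ldots,\bm x_L\}=\bm A\cS .
\]
The spread of the data is measured by the \emph{uniform pixel purity level} of
\cite{mves},
\begin{equation}\label{eq:gamma}
\gamma=\max\{r\le 1 \mid \Delta\cap r\cB_N\subseteq\cS\}.
\end{equation}

\subsection{Minimum Volume Enclosing Simplex}

An older approach to SSMF looks for the smallest simplex containing the data. It
recovers $\bm A$ when $N\ge3$ and $\gamma>1/\sqrt{N-1}$ \cite{mves}, and under the
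closely related ``sufficiently scattered'' condition \cite{fu2015}. Both conditions
place the inscribed ball of $\Delta$ inside $\cS$. Tatli and Erdogan \cite{pmf}
extend this idea to other polytopes by requiring $\cS$ to contain the MVIE of the
polytope.

We borrow our main tool from this line of work. Fu, Huang and Sidiropoulos
\cite{fu2018}, building on \cite{fu2015,huang2016}, prove identifiability by applying
Hadamard's inequality to the matrix that relates two factorizations. Closer still is
the proof of \cite[Theorem~1]{dual} by Abdolali, Barbarino and Gillis. They border a
matrix of facet normals with a constant row, bound its determinant by AM--GM, and
obtain an orthogonal matrix in the equality case. In that theorem the unknown is a
polar simplex, and the center is fixed at the true centroid in advance. In our
problem the center is one of the unknowns.

\subsection{The Largest Ellipsoid in a Simplex}\label{sec:known}

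The shortest route to the theorem of \cite{mvie} that we can assemble from the
literature passes through a classical fact: the inscribed ball of a regular simplex
is its unique MVIE. That fact carries the whole optimization, so its proof has to be
counted. There are two standard ways to obtain it.

The first is to check John's conditions \cite{john} at the facet centroids, as in
\cite{lgl} and in \cite{mvie} itself. Only the sufficiency of these conditions is
needed, and Ball \cite[Proposition~1]{ball92} gives a quick proof of it. He writes a
competing ellipsoid in its principal axes and sums its support inequalities. John's
decomposition of the identity and the Cauchy--Schwarz inequality then bound the sum
of the semi-axes, and AM--GM bounds their product. Finally he returns to the support
inequalities to locate the center.

The second is to argue by symmetry, as in \cite{eydelzon}. This requires the theorem
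that the MVIE exists and is unique, and the fact that an ellipsoid with the
symmetries of a regular simplex is a ball.

Our argument replaces both. It does use a device from another paper of Ball
\cite{ball91}, also found in \cite{lgl}: the facet normals of a regular simplex
become orthogonal after a suitable extra coordinate is attached to them.

\section{Maximum Volume Inscribed Ellipsoid}\label{sec:mvie}

For a matrix $\bm F$ with $N-1$ columns, let
$\cE(\bm F,\bm c)=\bm F\cB_{N-1}+\bm c$. The squared $(N-1)$-dimensional volume of
this ellipsoid is a constant times $\det(\bm F^T\bm F)$. The MVIE problem is
therefore
\begin{equation}\label{eq:mvie}
\max_{\bm F\in\R^{M\times(N-1)},\ \bm c\in\R^M}\ \det(\bm F^T\bm F)
\qquad\text{s.t.}\quad \cE(\bm F,\bm c)\subseteq\cX .
\end{equation}
Fix any $\bm C\in\R^{N\times(N-1)}$ with $\bm C^T\bm C=\bm I$ and
$\bm C^T\one=\zero$, and set
\[
\beta=\frac{1}{\sqrt{N(N-1)}},\qquad \bm d=\frac1N\one .
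\]

\begin{Theorem}[{\cite[Theorem~3]{mvie}}]\label{thm:main}
Let $N\ge3$ and $\gamma>1/\sqrt{N-1}$. Then Problem~\eqref{eq:mvie} has exactly one
optimal ellipsoid, namely
\[
\cE^\star=\cE(\beta\bm A\bm C,\ \bm A\bm d).
\]
It meets $\rbd\cX$ in exactly $N$ points, which are
\[
\bm q_i=\frac{1}{N-1}\sum_{j\ne i}\bm a_j,\qquad i=1,\ldots,N.
\]
\end{Theorem}

Since $\sum_j\bm q_j=\sum_j\bm a_j$, exact recovery follows.

\begin{Corollary}[{\cite[Corollary~1]{mvie}}]
Under the same hypotheses, the contact points determine the columns of $\bm A$, up
to order, through $\bm a_i=\sum_{j=1}^N\bm q_j-(N-1)\bm q_i$.
\end{Corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The idea is this. If an ellipsoid lies in $\Delta$, then the $i$th row of its shape
matrix is no longer than the $i$th entry of its center, and those entries sum to one.
The shape matrix is one column short of being square. We supply the center as the
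missing column, and then turn the bounds on the rows into a bound on the volume by
the following textbook inequality. Its proof is recalled in the Appendix.

\begin{Fact}[Hadamard's inequality]\label{fact:hadamard}
For a real square matrix $\bm Q$, the number $|\det\bm Q|$ is at most the product of
the norms of the rows. If $\bm Q$ is nonsingular and equality holds, then the rows
are mutually orthogonal.
\end{Fact}

\subsection{Feasibility and the Contact Points}

The hyperplane $\cH=\{\bm v\mid\one^T\bm v=1\}$ consists of the points
$\bm C\bm y+\bm d$, $\bm y\in\R^{N-1}$. Since
$\|\bm C\bm y+\bm d\|^2=\|\bm y\|^2+1/N$ and $\beta^2+1/N=1/(N-1)$, we have
\[
\cD:=\cE(\beta\bm C,\bm d)
=\Big\{\bm v\in\cH \ \Big|\ \|\bm v\|^2\le\tfrac{1}{N-1}\Big\}.
\]
In particular $\cD$ contains the points $\bm w_i=(\one-\bm e_i)/(N-1)$. For every
$\bm v\in\cD$ and every $i$,
\begin{equation}\label{eq:contact}
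\|\bm v-\bm w_i\|^2=\|\bm v\|^2-\frac{2(1-v_i)}{N-1}+\frac{1}{N-1}
\ \le\ \frac{2v_i}{N-1}.
\end{equation}
Thus $v_i\ge0$, with equality exactly when $\bm v=\bm w_i$. In other words,
$\cD\subseteq\Delta$ and $\cD\cap\rbd\Delta=\{\bm w_1,\ldots,\bm w_N\}$.

By hypothesis, the open ball $\cO=\{\bm v\mid\|\bm v\|<\gamma\}$ contains $\cD$. By
\eqref{eq:gamma} and (A1), $\cS\cap\cO=\Delta\cap\cO$. Hence $\cD\subseteq\cS$, and
so $\aff\cS=\cH$. Two subsets of $\cH$ that agree on an open set have the same
boundary points in that set. Therefore
\[
\cD\cap\rbd\cS=\cD\cap\rbd\Delta=\{\bm w_1,\ldots,\bm w_N\}.
\]
By (A2), $\bm A$ is an affine bijection from $\cH$ onto $\aff\cX$. It sends $\cD$,
$\cS$ and $\bm w_i$ to $\cE^\star$, $\cX$ and $\bm q_i$. So $\cE^\star$ is feasible,
and it meets $\rbd\cX$ precisely in the $N$ distinct points
$\bm q_1,\ldots,\bm q_N$.

\subsection{Solving the MVIE via Hadamard's Inequality}

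\emph{Step 1: Coordinates.}
Let $(\bm F,\bm c)$ be feasible. Then $\bm c\in\bm A\Delta$, and each column of
$\bm F$ is a difference of two points of $\bm A\cH$. So we can write
\[
\bm c=\bm A\bm z,\qquad \bm F=\beta\bm A\bm C\bm P,\qquad
\text{with }\bm z\in\Delta,\ \bm P\in\R^{(N-1)\times(N-1)} .
\]
The objective value is $(\det\bm P)^2\det(\beta^2\bm C^T\bm A^T\bm A\bm C)$. The
second factor is the objective value of $\cE^\star$, and it is positive by (A2). It
remains to show that $|\det\bm P|\le1$, with equality only if
$\cE(\bm F,\bm c)=\cE^\star$.

\medskip\noindent
\emph{Step 2: The bound.}
Let $\bm g_i^T$ be the $i$th row of $\bm C\bm P$. By (A2), the ellipsoid
$\cE(\beta\bm C\bm P,\bm z)$ lies in $\Delta$. The minimum of the $i$th coordinate
over this ellipsoid is $z_i-\beta\|\bm g_i\|$, so $\|\bm g_i\|\le z_i/\beta$. Hence
the $i$th row of the square matrix
\[
\bm Q=\big[\ \bm C\bm P,\ \ \sqrt N\,\bm z\ \big]
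\]
has squared norm at most $N(N-1)z_i^2+Nz_i^2=(Nz_i)^2$. Also,
$\bm U=[\,\bm C,\ \one/\sqrt N\,]$ is an orthogonal matrix, and
\[
\bm U^T\bm Q=
\begin{bmatrix}\bm P&\sqrt N\,\bm C^T\bm z\\ \zero^T&1\end{bmatrix}.
\]
Fact~\ref{fact:hadamard} and AM--GM now give
\begin{equation}\label{eq:chain}
|\det\bm P|=|\det\bm Q|\ \le\ \prod_{i=1}^N (Nz_i)\ \le\
\Big(\sum_{i=1}^N z_i\Big)^{N}=1 .
\end{equation}

\medskip\noindent
\emph{Step 3: Equality.}
Suppose that $|\det\bm P|=1$. Equality in AM--GM gives $\bm z=\bm d$. The rows of
$\bm Q$ then have norm at most $1$, while $|\det\bm Q|=1$. By
Fact~\ref{fact:hadamard} they are orthonormal, and hence so are the columns of
$\bm Q$. In particular $\bm P^T\bm P=(\bm C\bm P)^T(\bm C\bm P)=\bm I$. Thus
$\bm P\cB_{N-1}=\cB_{N-1}$, and
\[
\cE(\bm F,\bm c)=\beta\bm A\bm C\bm P\cB_{N-1}+\bm A\bm d=\cE^\star .
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}\label{sec:conclusion}

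The MVIE recovery theorem follows, at full strength, from the two inequalities
\eqref{eq:contact} and \eqref{eq:chain}. The savings over the earlier arguments are
these.
\begin{itemize}
\item Compared with \cite{mvie}, we need neither John's theorem nor the facts
imported there from \cite{mves}. The equivalence between optimization problems
shrinks to the substitution in Step~1. Feasibility, the presence of the $N$ contact
points and the absence of others, which are three separate verifications there, all
come from \eqref{eq:contact}.

\item Compared with Ball's argument \cite{ball92} specialized to the simplex, we keep
the support inequalities and AM--GM. One use of Hadamard's inequality replaces the
principal axis theorem, the summation against John's decomposition and the
Cauchy--Schwarz estimate. No second pass is needed for the center, because AM--GM is
applied to its coordinates instead of to the semi-axes.

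\item Compared with the symmetry argument, we do not need to know beforehand that the
MVIE exists or is unique. Both come out of \eqref{eq:chain}.
\end{itemize}
These savings are possible because a simplex has exactly one more facet than its
dimension, which is what makes $\bm Q$ square. The earlier arguments rely on tools
built for arbitrary convex bodies, which make no use of this.

\appendix
\section{Proof of Fact~\ref{fact:hadamard}}

We may assume that $\bm Q$ is nonsingular. Subtract from each row its orthogonal
projection onto the span of the preceding rows. This preserves the determinant and
strictly shortens every row that it changes. The new rows are mutually orthogonal, so
the product of their norms is $|\det\bm Q|$. The inequality follows, and equality
means that no row was changed. \qed

\end{document}
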